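# Chains of Joint Transfers in Coalitional Blotto Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coalitional Blotto game, several players defend separate battlefields against one adversary. Shah and Marden showed that two such players can almost always both gain from a joint transfer of budget and battlefields. Where do these transfers lead when there are more players and pairs trade one after another? Suppose that there are at least three players, that their combined budget exceeds the adversary's, and that each pair judges a transfer by its immediate effect on its General Lotto payoffs. We prove that any generic distribution of budgets and battlefields can then be turned into any other generic distribution by finitely many bilateral transfers, each strictly beneficial to both parties. In particular, the players can trade until the adversary wins all but an arbitrarily small share of the value. Neither budget transfers alone nor battlefield transfers alone can do this. For three players the budget threshold is sharp: when they are collectively weaker than the adversary, there is an open set of games from which all such trading stays nearly efficient.

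## 1. Introduction

Agents who face a common opponent often cooperate through separate bilateral deals. In an election, one party may withdraw from some districts in return for funding from a second, which later makes a similar arrangement with a third. Each deal is voluntary, but each also changes where the opponent attacks.

The coalitional Blotto game of Kovenock and Roberson [1] is a standard model of such deals. They showed that one of two players can sometimes gain by giving budget to the other. Shah and Marden [2] introduced *joint transfers*, which move both budget and battlefield value, and proved that a mutually beneficial one exists in almost every two-player game. In later work [3], they characterized mutually beneficial battlefield transfers and showed that budget, battlefield and joint transfers attain the same maximum total payoff. Other extensions treat inefficient transfers [4], incomplete information [5], and networks with a different contest rule [6]. These works ask whether a single beneficial agreement exists.

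Because beneficial joint transfers are so abundant, there is little reason to expect trading to stop after one of them. We therefore ask:

> Which outcomes can the players reach through a sequence of mutually beneficial joint transfers?

With two players, every step improves both payoffs. Our main result is that three or more players whose combined budget exceeds the adversary's can reach every generic game from every other. We also show that this budget threshold is sharp for three players, and that the result needs both components of a joint transfer.

Several earlier ideas are related. That one defender can divert attacks onto another is well known in security games [7, 8], and our proof uses this in a way that resembles Bertrand undercutting. Without externalities, bilateral trade reaches efficient allocations under suitable assumptions [9]. With externalities, contracting can produce cycles and lasting inefficiency [10], and pairwise exchange can leave everyone worse off [11]. The closest result in form is McKelvey's theorem that successive majority votes can connect any two policies [12]. A majority, however, can impose any policy on the minority, whereas a trading pair cannot touch anyone else's holdings.

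## 2. Model

### 2.1 The Standard Game

We use the payoffs of [2, 3], which are the equilibrium payoffs of the General Lotto game [13]. A player with budget $X_i$ who defends battlefields of total value $\phi_i$ against a force $a_i$ receives

$$
u_i=\begin{cases}\phi_i\left(1-\dfrac{a_i}{2X_i}\right), & a_i\le X_i,\\[2mm] \dfrac{\phi_iX_i}{2a_i}, & a_i>X_i.\end{cases}\tag{1}
$$

The adversary receives $\phi_i-u_i$.

### 2.2 The Coalitional Game

**Stage 0.** Each of $n$ players holds a *bundle* $(\phi_i,X_i)\in\mathbb R_{>0}^2$. The adversary's budget is $1$. We fix the totals $\Phi=\sum_i\phi_i$ and $X=\sum_iX_i$, and write $\mathcal G$ for the set of games with these totals. Put $g_i=\sqrt{\phi_iX_i}$, and call $r_i=\phi_i/X_i$ the *ratio* of Player $i$. A set used as a subscript denotes a sum, as in $X_S=\sum_{i\in S}X_i$.

A game is *generic* if its ratios are pairwise distinct. Generic games form an open subset of $\mathcal G$ of full measure.

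**Stage 1.** The players perform a sequence of joint transfers. In each, two players redivide the sum of their bundles.

**Stage 2.** The adversary chooses attacks $a_i\ge0$ with $\sum_i a_i=1$ to minimize the players' total payoff $W=\sum_i u_i$. The payoff (1) is convex in $a_i$, and $-2\,\partial u_i/\partial a_i=\min\{r_i,g_i^2/a_i^2\}$. Hence an allocation is optimal exactly when it has the following form for some $\mu>0$, which we call the *price*.

| Status | Condition | Attack $a_i$ | Payoff $u_i$ |
|---|---|---|---|
| sheltered | $\phi_i<\mu X_i$ | $0$ | $\phi_i$ |
| marginal | $\phi_i=\mu X_i>0$ | in $[0,X_i]$ | $\phi_i-\mu a_i/2$ |
| overrun | $\phi_i>\mu X_i$ | $g_i/\sqrt\mu$ | $\mu a_i/2=\sqrt\mu\,g_i/2$ |

Raising $\mu$ weakly lowers every attack in the table and strictly lowers every positive one, so the price is unique. A generic game has at most one marginal player, so its optimal allocation is unique as well.

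**Stage 3.** The payoffs (1) are realized.

As in [2], a transfer is *mutually beneficial* if both parties have strictly higher payoffs in the new game than in the old one. Thus players evaluate each transfer without anticipating later ones. A *chain* is a finite sequence of generic games, each obtained from the previous one by a mutually beneficial joint transfer. Since all its games are generic, no tie-breaking rule is involved.

### 2.3 Numerical Example

The following chain has $\Phi=200$ and $X=1.1$. Prices and payoffs are rounded, and the traders' new payoffs are in bold.

| Traders | Player 1 | Player 2 | Player 3 | $\mu$ | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|---|---|---|---|
| start | (38, .40) | (42, .40) | (120, .30) | 101.99 | 38.00 | 20.70 | 30.30 |
| 2, 3 | (38, .40) | (124, .26) | (38, .44) | 91.71 | 18.67 | **27.19** | **38.00** |
| 1, 2 | (128, .20) | (34, .46) | (38, .44) | 83.70 | **23.14** | **34.00** | 18.70 |
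| 1, 3 | (26, .49) | (34, .46) | (140, .15) | 72.89 | **26.00** | 16.88 | **19.56** |

After three mutually beneficial transfers, every player is worse off than at the start.

## 3. Results

**Theorem 1.** *Let $n\ge3$ and $X>1$. For any two generic games $G^0,G^*\in\mathcal G$, there is a chain from $G^0$ to $G^*$.*

Under these assumptions, every generic game lies on a cycle of mutually beneficial transfers. For every $\varepsilon>0$, it also starts a chain that ends with $W<\varepsilon$.

The next result shows that some condition on $X$ is needed for every $n$, and that the constant $1$ cannot be lowered when $n=3$. Let $W^*$ denote the maximum of $W$ on $\mathcal G$.

**Theorem 2.** *Suppose that $n=3$ and $X<1$, or that $n\ge3$ and $X<1/4$. For every $\varepsilon>0$, there is a nonempty open set of generic games that no chain leaves and on which $W>(1-\varepsilon)W^*$.*

Finally, neither kind of transfer can drive $W$ toward zero by itself.

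**Proposition 3.** *For any $n$ and $X$, no player's payoff ever decreases along a chain of budget-only transfers. Along a chain of battlefield-only transfers, the budgets are fixed and $W\ge\frac{\Phi}{2}\min\{1,X_1,\dots,X_n\}$.*

The idea behind Theorem 1 is that a player whose ratio is nearly tied with another's can shed a fixed amount of attack by lowering its ratio slightly. It will accept any sufficiently small deal that achieves this, after which its rival will accept one too. We first create such a rivalry and use it to strip one player of almost everything. The others then undercut each other by giving their battlefields to that player, who cannot defend them. Once all payoffs are near zero, any target game can be assembled.

### 3.1 Limits of Games

We need limits of generic games, so we now allow bundles to have zero entries. A player with bundle $(0,0)$ is *empty* and has $a_i=u_i=0$. A player with $X_i=0<\phi_i$ has ratio $\infty$. If some $g_i$ is positive, the table still defines a unique price. Otherwise we set all payoffs to zero.

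A *ranking* of a game is a linear order $\succ$ of the players along which the ratios of the nonempty players weakly decrease. A *state* is a game together with a ranking. In a state, the attack left over from the overrun players is assigned to the marginal players in ranking order, each receiving up to $X_i$.

**Continuity.** For a fixed ranking, the price, attacks and payoffs are continuous in the bundles wherever a price exists. Indeed, $(\mu,a)$ is the unique solution of the following closed conditions:

- $\sum_i a_i=1$ and $0\le a_i\le g_i/\sqrt\mu$;
- $a_i>0$ implies $\phi_i\ge\mu X_i$, and $a_i<g_i/\sqrt\mu$ implies $\phi_i\le\mu X_i$;
- $i\succ j$ and $a_j>0$ imply $a_i=g_i/\sqrt\mu$.

The price satisfies $\min\{r_i,g_i^2\}\le\mu\le\Phi X$ whenever $g_i>0$, and $u_i=\min\{\phi_i,\sqrt\mu g_i\}-\mu a_i/2$. Since $u_i\le\sqrt{\Phi X}\,g_i$, payoffs are also continuous where all $g_i$ vanish.

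**Total payoff.** The number $a_i/2$ is a supergradient of the concave function $m\mapsto\min\{\phi_i,\sqrt m g_i\}$ at $m=\mu$. Therefore

$$
W=\max_{m>0}\Big[\sum_i\min\{\phi_i,\sqrt m\,g_i\}-\frac m2\Big],\tag{2}
$$

with the maximum attained at $m=\mu$. By Cauchy–Schwarz,

$$
W\le W^*(\Phi,X):=\max_{m>0}\Big[\min\{\Phi,\sqrt{m\Phi X}\}-\frac m2\Big].\tag{3}
$$

The unique maximizer in (3) is $\mu^*(\Phi,X)=\min\{\Phi X,\Phi/X\}$, where the inner minimum equals the square root. Hence equality holds in (3) exactly when all bundles are proportional, and the price is then $\mu^*$.

**Reachable states.** From here through Section 3.3, assume $n\ge3$ and $X>1$, and fix a generic $G^0$. Let $R$ be the set of games reachable from $G^0$ by chains, including $G^0$. Let $K$ be the set of states that are limits of games in $R$ with the same ranking. This set is compact.

**Lemma 1.** *Take a state in $K$, and obtain $G'$ by redividing the bundles of $i$ and $j$. Suppose both players strictly gain under every ranking of $G'$ that preserves the order of the other players. Then $G'$, with one such ranking, belongs to $K$.*

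*Proof.* Approximate the state by games in $R$. In these games, redivide the bundles of $i$ and $j$ to obtain generic games converging to $G'$. This is possible because genericity excludes only finitely many lines of divisions. Pass to a subsequence with a constant ranking. By continuity, the transfers are eventually mutually beneficial. ∎

We will often add a small payment $\varepsilon$ to a transfer, either to make a gain strict or to force a ranking. We then apply Lemma 1 and let $\varepsilon\to0$, using compactness of $K$. We also choose the unit of value so that $\mu=1$ whenever convenient.

Let $M=\max\{1,X_1^0,\dots,X_n^0\}<X$, and let $\rho$ be the largest ratio in $G^0$. Define the compact set

$$
K_0=\{\text{states in }K:\ X_i\le M\text{ and }\phi_i\le\rho X_i\text{ for all }i\}.
$$

Every state in $K_0$ has a price and at least two nonempty players. In such a state, an overrun player satisfies $0<X_i<a_i\le1$.

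### 3.2 Elementary Transfers

**Lemma 2.** *Take a state in $K_0$ with overrun set $O\ne\emptyset$. Suppose that one of the following holds:*

*(a) some player is sheltered;*

*(b) two overrun players have different ratios;*

*(c) exactly one nonempty player lies outside $O$, that player is marginal, and the members of $O$ have a common ratio of at least $4\mu$.*

*Then $K_0$ contains a state with larger $W$, the same overrun players, and the same empty players, in which no member of $O$ is worse off. In cases (a) and (b), $\phi_O$ is unchanged, and if $a_O=1$ beforehand, then $a_O=1$ afterward and the price is strictly higher. In case (a), the only change within $O$ is an increase in the budget of any one chosen member.*

*Proof.* In case (a), let the sheltered player give a small budget $\delta$ to the chosen $j\in O$. This raises $g_j$.

In case (b), let $j,k$ be the two players. Dividing their pooled bundle in the proportion $g_j:g_k$ strictly raises both $g_j$ and $g_k$, by Cauchy–Schwarz. By concavity of $\sqrt{\phi X}$, so does a small step toward that division. Take such a step.

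In both cases the attack required by $O$ at the old price rises, so the price does not fall. If $a_O$ was $1$, the price strictly rises and nobody outside $O$ is attacked. For a small step the overrun set is unchanged, its members do not lose, and the overrun traders gain. Evaluating (2) at the old price shows that $W$ rises. Lemma 1 applies, with a payment of value $\varepsilon$ to the sheltered player in case (a).

In case (c), take $\mu=1$. Call the marginal player $c$ and the common ratio $s^2$, where $s\ge2$. Then

$$
X_c=X-a_O/s>1-a_O/2>a_c .
$$

Let $c$ give a small budget $\delta$ to some $j\in O$. Its ratio becomes $m(\delta)=\phi_c/(X_c-\delta)$. At that price, the attack left for $c$ is $b(\delta)=1-g_O(\delta)/\sqrt{m(\delta)}$. We have

$$
(mb)'(0)=\frac{1-a_O/2}{X_c}-\frac s2<0 .
$$

If $b(\delta)\ge0$, the new price is $m(\delta)$, and $c$'s payoff $\phi_c-mb/2$ has risen. If $b(\delta)<0$, the price is higher still, $c$ is sheltered, and a payment $\varepsilon$ makes its gain strict. Either way every member of $O$ gains and $c$ does not lose, so $W$ rises.

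In all three cases, small steps preserve the inequalities defining $K_0$. ∎

The next lemma is the two-player gain from joint transfers [2, 3], in the form we need.

**Lemma 3.** *Take a state in $K$ in which two nonempty players $j,k$ have different ratios and $a_j+a_k=1$. Put $S=\{j,k\}$, and suppose that every other nonempty player has ratio below $\mu^*(\phi_S,X_S)$. Then $K$ contains a state in which $j$ and $k$ hold positive proportional bundles, $j\succ k$, and both have strictly gained. The price there is $\mu^*(\phi_S,X_S)$, and the other players are unchanged and are sheltered or empty.*

*Proof.* The attacks $a_j,a_k$ also solve the game consisting of these two players alone. By (3), $u_j+u_k<W^*(\phi_S,X_S)$.

Give $j$ a share $\theta$ of the pooled bundle and $k$ the rest, with $j\succ k$. The price is $\mu^*(\phi_S,X_S)$, and their payoffs sum to $W^*(\phi_S,X_S)$. As $\theta$ runs from $0$ to $1$, the payoff of $j$ moves continuously from zero to this sum. Some $\theta\in(0,1)$ therefore benefits both. An extra value $\varepsilon$ given to $j$ forces the required order. ∎

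Suppose now that a set $T$ of at least two marginal players shares an attack $A$ with $0<A<X_T$. A member $i$ is attacked strictly less when ranked last in $T$ than when ranked first, because

$$
\max\{0,A-X_{T\setminus\{i\}}\}<\min\{X_i,A\}.\tag{4}
$$

The next lemma uses this gain repeatedly to make a marginal player give away part or all of its bundle.

**Lemma 4.** *Take a state in $K$ with price $1$. Let $h$ be a player with $\phi_h\ge X_h$ and $a_h=g_h$; thus $h$ is overrun, empty, or marginal with $a_h=X_h$. Let $T$ be the set of marginal players other than $h$, and suppose $|T|\ge2$ and $0<a_T<X_T$. Define*

$$
A(y)=a_T+g_h-\sqrt{(\phi_h+y)(X_h+y)} .
$$

*If $k\in T$, $0\le y\le X_k$ and $A(y)\ge0$, then $K$ contains a state in which $k$ has given the bundle $(y,y)$ to $h$, all other bundles are unchanged, and the price is $1$. If $h$ is overrun and $y>0$, then $W$ is strictly larger.*

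*Proof.* By Cauchy–Schwarz, $A(y)+y$ is nonincreasing. Thus $0\le A(y)<X_T-y$, so the price after the gift is $1$. By (2), $W$ changes by $\sqrt{(\phi_h+y)(X_h+y)}-g_h-y$, which is positive when $\phi_h>X_h$ and $y>0$.

To prove membership in $K$, let $i$ be the first-ranked member of $T$. Let it give $(\delta+\varepsilon,\delta)$ to $h$, where $\delta>0$ is small and $\varepsilon>0$ is much smaller. Then $r_h>1>r_i$. The new price is at most $1$, since at a higher price the attacks would sum to less than $1$. Hence $h$ is overrun, and no player outside $T$ is attacked less than before.

If $i$ is still attacked, the rest of $T$ is overrun. Its new attack is therefore at most $\max\{0,a_T-X_{T\setminus\{i\}}\}$. By (4) and (1), it gains when $\delta$ and $\varepsilon$ are small. As $\varepsilon\to0$, the payoff of $h$ tends to $\frac12\sqrt{(\phi_h+\delta)(X_h+\delta)}>g_h/2$, so $h$ gains too.

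Letting $\varepsilon\to0$ gives a state in $K$ in which $i$ has given $(\delta,\delta)$ to $h$ and $a_h=g_h$. Player $i$ is now last in $T$, and the rest of $T$ keeps its order. Letting also $\delta\to0$ restores the original bundles with the order of $T$ rotated. After finitely many rotations $k$ is first, and it can give $(\delta,\delta)$ for every small $\delta$.

Now consider the amounts in $[0,y]$ for which $k$'s gift yields a state in $K$ with $a_h=g_h$. They form a closed set containing $0$. At any such amount below $y$, the hypotheses of the lemma still hold, so the amount can be increased. The set therefore contains $y$. ∎

### 3.3 Proof of Theorem 1

#### Step 1: Reducing the number of overrun players

Call a state *locked* if nobody is sheltered, the overrun players have a common ratio, and they receive the entire attack. A locked state has at most two distinct ratios, so $G^0$ is not locked. We prove:

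> (∗) If $\sigma\in K_0$ is not locked, then $K_0$ contains a state with at most one overrun player and $W\ge W(\sigma)$.

Let $L$ be the set of states in $K_0$ with $W\ge W(\sigma)$. Suppose, for a contradiction, that each has at least two overrun players.

**Claim A.** *If a state in $L$ has no sheltered player and its overrun players have a common ratio, then that ratio is at least $4\mu$.*

Take a counterexample with the fewest overrun players. Let $O$ and $T$ be its overrun and marginal sets, take $\mu=1$, and write the ratio as $s^2$ with $1<s<2$. Choose distinct $j,k\in O$ with $X_k\le X_j$. Then

$$
X_T-a_T=X-1+(s-1)X_O>2(s-1)X_k .
$$

In particular, $T\ne\emptyset$. Let $k$ give value $(s^2-1)X_k$ to $j$, which lowers its ratio to $1$. By concavity, $g_j$ rises by some $\Delta$ with $0<\Delta\le(s^2-1)X_k/(2s)<sX_k$. At price $1$, the attack left for $T\cup\{k\}$ is $A=a_T+sX_k-\Delta$, and

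$$
0<A<X_T+(2-s)X_k<X_T+X_k .
$$

So the price remains $1$, and $j$ gains. If $k$ is ranked last among the marginal players, its attack is below $(2-s)X_k$. Its payoff then exceeds $sX_k/2$, its old payoff. An extra gift of value $\varepsilon$ forces this ranking, so the new state is in $K$.

Apply Lemma 4 to move the rest of $k$'s bundle to $j$. This is allowed because $A(X_k)$ equals the original $a_T\ge0$. Player $j$ now holds both original bundles, and $k$ is empty. The price, the common ratio and $W$ are as they were originally. This is a counterexample in $L$ with fewer overrun players, which proves Claim A.

Next, choose a state $\tau\in L$ with the fewest overrun players among those that are not locked. Call its overrun set $O$. Let $L'$ be the compact set of states in $L$ satisfying

$$
\phi_i\ge\mu X_i,\quad a_i\ge X_i,\quad u_i\ge u_i(\tau)\quad(i\in O),\qquad\qquad \phi_i\le\mu X_i\quad(i\notin O).
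$$

Members of $O$ are nonempty throughout $L'$, since $u_i(\tau)>0$. If one of them were marginal, it would be attacked. The state would then not be locked and would have fewer overrun players than $\tau$. Hence the overrun set is exactly $O$ throughout $L'$. The transfers of Lemma 2, and those of Lemma 4 with $h\in O$, keep us in $L'$.

**Claim B.** *Every state in $L'$ with $a_O=1$ is locked.*

For such a state, put $P=\phi_O$. Then

$$
\mu=g_O^2\le PX_O\le P\Big(X-\frac{\Phi-P}{\mu}\Big),
$$

and both inequalities are equalities exactly when the state is locked. Equivalently, $q(\mu)\le0$ for $q(m)=m^2-PXm+P(\Phi-P)$, with equality exactly when the state is locked.

Suppose that the state is not locked, so $q(\mu)<0$. Maximize the price over the states in $L'$ with $a_O=1$ and $\phi_O=P$. By Lemma 2(a,b), the maximizer is locked. Its price $\mu'\ge\mu$ must therefore be the larger root of $q$, so $\mu'>PX/2$. In that state $X_O=\mu'/P>1/2$, and the common ratio is $\mu'/X_O^2<4\mu'$. This contradicts Claim A.

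**Claim C.** *Every state in $L'$ has at least two nonempty players outside $O$.*

There is at least one, since $X_O<1<X$. If some states have exactly one, they form a compact set, over which we maximize $W$. By Lemma 2(a,b), the outside player in the maximizer is marginal and $O$ has a common ratio. By Claim A, this ratio is at least $4\mu$. Lemma 2(c) then raises $W$, a contradiction.

We can now prove (∗). By Claim B, $a_O<1$ in $\tau$. Let $j$ have the smallest ratio among the members of $O$ in $\tau$.

In any state of $L'$ with $a_O<1$, we can lower $r_j$ while leaving the rest of $O$ unchanged. If someone is sheltered, use Lemma 2(a). Otherwise use Lemma 4 with $h=j$ and small $y$. Its hypotheses follow from Claim C and from $0<1-a_O<X-X_O$.

Minimize $r_j$ over the states in $L'$ in which the other members of $O$ hold their bundles from $\tau$. The minimizer has $a_O=1$, and $r_j$ is strictly smaller there than in $\tau$. Since $|O|\ge2$, the overrun players do not have a common ratio. This contradicts Claim B and proves (∗).

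#### Step 2: Creating an empty player

Call a state *ready* if nobody is overrun, some player is empty, and the marginal set $T$ satisfies $|T|\ge2$ and $X_T>1$. We show that $K$ contains a ready state.

Call a state *paired* if nobody is overrun and exactly two players are marginal, with combined budget above $1$.

**Claim D.** *If $K$ contains a paired state, it contains a ready state.*

Label the marginal players so that $1\succ2$. If someone is empty, we are done, so assume that all other players are sheltered. Consider the states in $K$ in which $1\succ2$, these two players hold proportional shares (possibly zero) of their pooled bundle, and the others are unchanged. This set is compact, and $u_1+u_2$ is constant on it. Choose a state in it that maximizes $u_1$. Player 1 is nonempty there.

Suppose Player 2 is nonempty too. Let Player 1 give value $\varepsilon$ to Player 3. Player 3 stays sheltered and gains. Player 1 drops below Player 2 and, by (4), gains an amount bounded away from zero as $\varepsilon\to0$. Lemma 3 now restores proportional bundles with $1\succ2$ and raises $u_1$ further. Letting $\varepsilon\to0$ contradicts maximality.

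Hence Player 2 is empty and $X_1>1$. Apply Lemma 3 to Player 1 and a sheltered player with the highest ratio. The resulting state is ready, proving Claim D.

By (∗), the compact set of states in $K_0$ with at most one overrun player is nonempty. Let $\sigma$ maximize $W$ on this set, and let $T$ be its marginal set. By (∗) again,

$$
\text{every state in }K_0\text{ with }W>W(\sigma)\text{ is locked.}\tag{5}
$$

**Case 1: one player $j$ is overrun.** By Lemma 2(a), nobody is sheltered, so $X_T=X-X_j>a_T$. If $|T|\ge2$ and $a_T>0$, Lemma 4 raises $W$, contradicting the choice of $\sigma$. So some $k\in T$ has $a_j+a_k=1$.

Put $S=\{j,k\}$. Then $\phi_S/X_S>\mu$ and $\phi_SX_S>(g_j+g_k)^2\ge\mu$, so Lemma 3 applies. If $X_S>1$, it gives a paired state. If $X_S\le1$, it gives a state in $K_0$ with larger $W$. That state has a sheltered player because $X>1$, contradicting (5).

In the remaining cases nobody is overrun, so $X_T\ge1$. Label the two highest-ranked nonempty players so that $1\succ2$.

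**Case 2: $X_1+X_2>1$.** If Player 2 is sheltered, Lemma 3 gives a paired state. If Player 2 is marginal and someone is empty, $\sigma$ is ready.

If nobody is empty, choose a nearby game in $R$ with the same ranking and $X_1+X_2>1$. Players 1 and 2 receive the entire attack there, since a third player could be attacked only if both were overrun. Their pooled ratio exceeds every other ratio, so Lemma 3 again gives a paired state.

**Case 3: $X_1+X_2\le1<X_T$.** Both players are marginal, $a_1=X_1$, and $|T|\ge3$. Apply Lemma 4 with $h=1$, $k=2$ and $y=X_2$, noting that $A(y)=1-X_1-X_2\ge0$. The result is ready.

**Case 4: $X_1+X_2\le1=X_T$.** Player 2 is marginal with $a_2=X_2<1$, and some player is sheltered. Take $\mu=1$, and let the sheltered player give a small budget $\delta$ to Player 2. The price becomes $z^2=X_2/(X_2+\delta)$, the rest of $T$ becomes overrun, and Player 2's attack falls to $1-(1-X_2)/z$.

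Player 2 gains, and a payment $\varepsilon$ makes the donor gain too. So the new state is in $K_0$. By (2), $W$ rises by

$$
(1-z)\Big(\frac{1+z}{2}-(1-X_2)\Big)>0 .
$$

The donor is still sheltered, contradicting (5).

Together with Claim D, these cases show that $K$ contains a ready state.

#### Step 3: Driving all payoffs to zero

Take a ready state in $K$, with price $\mu$ and an empty player $d$. Apply Lemma 4 with small $y$ to each other empty player. The state stays ready, and every player except $d$ now has a positive budget.

For $0\le m\le\mu$, define $G(m)$ as follows. All budgets are unchanged, each $i\ne d$ holds value $\min\{\phi_i,mX_i\}$, and $d$ holds the remaining value. For $m>0$, this game has price $m$. Its marginal set $T(m)$ has at least two members, has budget above $1$, and receives the entire attack. Player $d$ has no budget and earns zero.

Let $m$ be the least number for which $G(m)$, with some ranking, belongs to $K$. Suppose $m>0$. Choose $m'<m$ close to $m$ and above the ratio of every sheltered player. Let the members of $T(m)$ act one at a time, in their initial ranking order. Player $i$ gives $d$ the bundle

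$$
\big((m-m')X_i+2m\varepsilon,\ \varepsilon\big),
$$

and we let $\varepsilon\to0$ before the next player acts.

Each transfer raises $d$'s payoff from zero to a positive number. It also takes $i$'s ratio just below $m'$, which moves $i$ from first to last among the members of $T(m)$. All the games involved are close to $G(m)$, and their rankings are rankings of $G(m)$. By (4) and continuity, each donor gains if $m'$ is close enough to $m$.

Lemma 1 therefore puts $G(m')$ in $K$, a contradiction. Hence $K$ contains $G(0)$, in which $d$ holds $(\Phi,0)$ and each other player holds $(0,X_i)$ with $X_i>0$.

#### Step 4: Assembling the target

Suppose two players have zero payoff and their pooled bundle has both entries positive. Then every redivision between them stays in $K$. For divisions with all entries positive this is Lemma 1, and the others are limits of these.

Starting from $G(0)$, we can move any budget $b<X_k$ from $k$ to $j$, where $j,k\ne d$. First let $d$ give a small value $v$ to $j$, who then receives the entire attack. Next let $k$ give budget $b$ to $j$ in exchange for value $\varepsilon$. Both gain when $\varepsilon$ is small. Finally let $\varepsilon\to0$ and then $v\to0$. Thus every positive distribution of $X$ among the players other than $d$ can be obtained.

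Given any game in $\mathcal G$, fix $j\ne d$. Give each $i\ne j,d$ its target budget, leaving the rest with $j$. Let $d$ give each such $i$ its target value. Then let $d$ and $j$ divide what remains. Each value transfer is between players with zero payoff, so the given game belongs to $K$. Therefore $R$ is dense in $\mathcal G$.

It remains to reach $G^*$ exactly. For any generic game and any pair of players, some generic predecessor leads to that game by a mutually beneficial transfer within the pair. To construct it, give one player almost all the pooled value and the other almost all the pooled budget, so that both payoffs are nearly zero.

Working backward, we obtain a chain $H^1,\dots,H^n=G^*$ whose $i$th transfer is between Players $i$ and $n$. Choose $H\in R$ close to $H^1$. From $H$, let Player $i$ trade with Player $n$ to obtain exactly its bundle in $G^*$, for $i=1,\dots,n-1$. The resulting games are close to $H^2,\dots,H^n$, so they are generic and each transfer is mutually beneficial. The last game is $G^*$. ∎

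### 3.4 Proof of Theorem 2

Choose units with $\Phi X=1$, so that $W^*=1/2$ and every price is at most $1$. A player whose ratio is close to $\Phi/X=1/X^2>1$ is therefore overrun, whatever the others hold. Primes denote quantities after a mutually beneficial transfer, and $o(1)$ terms are uniform as $\eta\to0$.

**Case 1: $n=3$ and $X<1$.** Let $G^\circ$ give half of the total bundle to each of Players 1 and 2. Define

$$
\Pi=\frac{u_1u_2}{\sqrt\mu},
$$

and let $U_\eta$ be the set of generic games in which Players 1 and 2 are overrun and $\Pi>1/16-\eta$. This set is open and contains all generic games near $G^\circ$.

On $U_\eta$ we have $\Pi=\mu^{3/2}a_1a_2/4$. As $\eta\to0$, this forces $\mu\to1$ and $a_1,a_2\to1/2$. Hence $u_1,u_2\to1/4$ and $W\to W^*$. By the equality case of (3), $U_\eta$ shrinks to $G^\circ$. We show that no transfer leaves $U_\eta$ when $\eta$ is small.

Suppose Players 1 and 2 trade. Then $u_1',u_2'\ge1/4-o(1)$. By the equality case of (3), their new ratios tend to $1/X^2$, so both remain overrun. If $\mu'\le\mu$, then $\Pi$ clearly rises. If $\mu'>\mu$, then $a_3'\le a_3$. Since $u_1+u_2=\mu(1-a_3)/2$, we obtain

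$$
\sqrt{\frac{\mu'}{\mu}}<\frac{\mu'}{\mu}\le\frac{u_1'+u_2'}{u_1+u_2}\le\frac{u_1'}{u_1}\cdot\frac{u_2'}{u_2},
$$

and again $\Pi$ rises.

Suppose instead that Players 1 and 3 trade; the remaining pair is symmetric. Player 2 stays overrun, and $X_1'\le X/2+o(1)<1/2$. Every player satisfies $u_i'\ge\mu'a_i'/2$. If Player 1 were not overrun after the trade, then

$$
u_1'\le\mu'\Big(X_1'-\frac{a_1'}2\Big)\le\mu'X_1'(1-a_1')\le2X_1'(u_2'+u_3')\le2X_1'\Big(\frac12-u_1'\Big).
$$

Since $u_1'\ge1/4-o(1)$, this gives $1\le X+o(1)$, which is false for small $\eta$. So Player 1 stays overrun. The factor $u_2/\sqrt\mu=g_2/2$ is unchanged and $u_1$ rises, so $\Pi$ rises.

**Case 2: $n\ge3$ and $X<1/4$.** Let $U_\eta$ be the nonempty open set of generic games with $u_i>1/(2n)-\eta$ for all $i$. By (3), it shrinks to the equal division as $\eta\to0$, and $W\to W^*$ on it.

For small $\eta$, everyone is overrun before a transfer, and the nontraders remain so. A trader who was not overrun afterward would earn at most $\mu'X_i'\le2X/n+o(1)$, which is less than its old payoff. Thus everyone remains overrun, and $\sqrt\mu=\sum_ig_i$ both before and after.

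The trading pair $S$ earns $\frac12g_S\sum_ig_i$, so a beneficial transfer raises $g_S$ and hence the price. All nontraders gain, and the game stays in $U_\eta$. ∎

### 3.5 Proof of Proposition 3

For fixed $\phi_i$, the table shows that a strict increase in $\mu X_i$ cannot lower $u_i$, and a strict decrease cannot raise it. A player who gives away budget and gains must therefore have caused the price to rise strictly. It follows that no nontrader loses.

For battlefield-only transfers, $a_i\le1$ and (1) give $u_i\ge\frac{\phi_i}2\min\{1,X_i\}$. Summing proves the bound. ∎

### 3.6 Numerical Example Revisited

In each transfer of Section 2.3, one trader becomes sheltered by leaving most of the pair's value with the other. The price then falls below the ratio of the third player, who loses about half its payoff. The total payoff declines from $88.99$ to $62.44$.

From the same initial game, chains of budget transfers never lower the total payoff, and chains of battlefield transfers keep it at least $30$. By Theorem 1, chains of joint transfers can bring it arbitrarily close either to its maximum, about $109.09$, or to zero.

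## 4. Conclusion

When at least three players together have more budget than their adversary, requiring each bilateral joint transfer to benefit both parties places no restriction on which generic game they can reach from a generic start. Whoever proposes the deals can therefore determine the outcome, provided the players accept every immediate improvement.

Theorem 1 describes what is reachable. It gives no bound on the length of a chain, and it does not cover players who anticipate later deals or insist on deals that are efficient for the pair. We also leave open the boundary case $X=1$ and, for $n\ge4$, the range $1/4\le X<1$.

## References

[1] D. Kovenock and B. Roberson. Coalitional Colonel Blotto games with application to the economics of alliances. *Journal of Public Economic Theory*, 2012.

[2] V. Shah and J. R. Marden. Battlefield transfers in coalitional Blotto games. *AAMAS*, 2024. arXiv:2304.02068.

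[3] V. Shah and J. R. Marden. Alliance mechanisms in General Lotto games. arXiv:2601.21319, 2026.

[4] V. Shah, K. Paarporn, and J. R. Marden. Inefficient alliance formation in coalitional Blotto games. arXiv:2409.06899, 2024.

[5] E. Hakobyan, V. Shah, and J. R. Marden. Forming alliances in the fog of war: A General Lotto perspective. arXiv:2610.00608, 2026.

[6] G. Diaz-Garcia, F. Bullo, and J. R. Marden. Strategic coalitions in networked contest games. arXiv:2408.00883, 2024.

[7] V. Bier, S. Oliveros, and L. Samuelson. Choosing what to protect: Strategic defensive allocation against an unknown attacker. *Journal of Public Economic Theory*, 2007.

[8] J. Lou and Y. Vorobeychik. Equilibrium analysis of multi-defender security games. *IJCAI*, 2015.

[9] A. M. Feldman. Bilateral trading processes, pairwise optimality, and Pareto optimality. *Review of Economic Studies*, 1973.

[10] A. Gomes and P. Jehiel. Dynamic processes of social and economic interactions: On the persistence of inefficiencies. *Journal of Political Economy*, 2005.

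[11] S. Yang and K. Kandasamy. Pairwise exchanges of freely replicable goods with negative externalities. arXiv:2603.12403, 2026.

[12] R. D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, 1976.

[13] D. Kovenock and B. Roberson. Generalizations of the General Lotto and Colonel Blotto games. *Economic Theory*, 2021.
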